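# HOW FAST SHOULD AN IDEAL TRUST REGION EXPAND? SHARP COMPLEXITY OF NON-MONOTONE R-FUNCTION UPDATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the "ideal trust region" behind Hei's R-functions, the expansion factor $R(t)$ tends to infinity with the reduction ratio $t$, and a bad step may cut the radius almost to zero. We determine when such a rule works if the ratio is measured from the Zhang–Hager average with a constant weight $\eta\in(0,1)$. We assume an objective that is bounded below with Lipschitz gradient, bounded conic or quadratic models with Cauchy decrease, a capped radius, and no filter. The method reaches every gradient tolerance $\epsilon$, for all contraction factors, if and only if $R(t)=O(t)$. If $R$ grows linearly, it needs $O(\epsilon^{-2})$ evaluations however severe the contractions are, apart from a logarithm of the first accepted radius. Zhao's method (2012) multiplies the radius by $4^{-m}$ at the $m$-th rejection. For this rule and $R(t)\asymp t^p$, the worst-case cost has order $\epsilon^{-4}$ for $p=0$, $\epsilon^{-2}\log(1/\epsilon)$ for $0<p<1$, and $\epsilon^{-2}$ for $p=1$. For $p>1$ it is $\exp(\Theta(\epsilon^{-2}))$ if $(4\eta)^p<4$, and infinite otherwise. With the monotone ratio it has order $\epsilon^{-4}$ for every $p$. The lower bounds hold in high dimension, for a large enough Lipschitz constant, whenever the steps lie in the span of past gradients.

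**Keywords:** trust region, R-function, non-monotone, conic model, worst-case complexity.

**2020 AMS Subject Classification:** 90C30; 65K05; 90C60

## 1. Introduction

This paper concerns trust region methods for the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is bounded below and has a Lipschitz gradient. Our notation is as follows.

(1): $\|\cdot\|$ is the Euclidean norm, and $\log^+t=\max\{0,\log t\}$.

(2): At an iterate $x_k$ we write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. The trust region radius is $\Delta_k$.

(3): $N\le\infty$ is the number of trial steps made before $\|g_k\|\le\epsilon$.

Classical trust region methods satisfy $N=O(\epsilon^{-2})$ (see [3, 10]), and no method has a better dimension-free order on this class (see [2]). Rieussec and Bastin (see [14]) recently gave general conditions on the radius update that yield this bound. As far as we know, these analyses all use a floor $\Delta_k\ge \mathrm{const}\cdot\epsilon$, which requires a limit on how much a rejection may shrink the radius.

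Zhang and Hager (see [16]) replaced the current function value in the acceptance test by a weighted average $C_k$ of past values. Mo, Liu and Yan (see [13]) brought this average into trust region methods. Complexity results for non-monotone line searches show that the order $\epsilon^{-2}$ can be retained (see [4, 9]).

Hei (see [11]) let the radius update depend on the reduction ratio through an R-function. It is motivated by an *ideal trust region*, whose radius goes to infinity after an infinitely good step and to zero after an infinitely bad one. The definition nevertheless requires $R$ to be bounded. Walmag and Delhez (see [15]) argued against strong expansion at very large ratios.

Zhao (see [17]) combined R-functions and the average $C_k$ with conic models (see [5, 6]) and a gradient filter (see [8]). Two features of that algorithm lead to our question. First, its ratio really can tend to $+\infty$: it does so as the radius tends to zero whenever $C_k>f_k$. Second, as printed, its contraction factor is divided by four at each rejection and is never reset. The $m$-th rejection therefore multiplies the radius by $4^{-m}$, and the floor is lost. We ask whether the ideal trust region can be taken literally. Can unbounded expansion compensate for unbounded contraction, and how fast should $R$ grow?

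The answer is that $R$ should grow linearly. We study Algorithm 2.3 below, which has a radius cap and no filter, under the standard Assumptions A1–A3. For an averaging weight $\eta\in(0,1)$, it terminates for all contraction factors exactly when $R(t)=O(t)$ (Theorems 3.4 and 4.1). Linear growth gives $N=O(\epsilon^{-2})$ with no floor on the radius, up to a logarithm of the first accepted radius. For the factors $4^{-m}$ and $R(t)\asymp t^p$ we obtain Table 1.

**Table 1. Worst-case cost with contraction factors $4^{-m}$**

| Ratio | Growth of $R$ | Worst-case $N$ |
|---|---|---|
| monotone | any $p\ge0$ | $\Theta(\epsilon^{-4})$ |
| non-monotone | $p=0$, as in [17] | $\Theta(\epsilon^{-4})$ |
| non-monotone | $0<p<1$ | $\Theta(\epsilon^{-2}\log(1/\epsilon))$ |
| non-monotone | $p=1$ | $\Theta(\epsilon^{-2})$ |
| non-monotone | $p>1$, $(4\eta)^p<4$ | $\exp(\Theta(\epsilon^{-2}))$ |
| non-monotone | $p>1$, $(4\eta)^p\ge4$ | $\infty$ |

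For the weight $\eta=0.85$ used in [17], the last transition is at $p=\log4/\log3.4\approx1.133$. Theorems 3.6 and 4.4 treat all factors $\exp(-\lambda m^q)$ with $\lambda,q>0$. The lower bounds use the chain function of Carmon, Duchi, Hinder and Sidford (see [2]) in dimension $\Theta(\epsilon^{-2})$. They apply to every choice of bounded models whose steps lie in the span of past gradients, provided the Lipschitz constant is large relative to the model bound. Polynomial and exponential losses of similar form are known for unbounded model Hessians (see [7, 12]). Here the radius update alone causes them.

Section 2 describes the algorithm and explains why the filter is left out. Section 3 proves the upper bounds, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Motivation and Algorithm

### 2.1. Unbounded R-Functions

At $x_k$ we use the conic model

$$\varphi_k(s)=\frac{g_k^Ts}{1-h_k^Ts}+\frac12\frac{s^TB_ks}{(1-h_k^Ts)^2},$$

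which is quadratic when $h_k=0$. For a step $s_k$, put

$$A_k=C_k-f(x_k+s_k),\qquad Pred_k=-\varphi_k(s_k),\qquad r_k=\frac{A_k}{Pred_k},\qquad d_k=C_k-f_k. \tag{2}$$

We call $d_k$ the *slack*. Fix an acceptance threshold $\mu\in(0,1)$.

**Definition 2.1.** *An expansion function is a non-decreasing function $R:[\mu,\infty)\to[1+\gamma,\infty)$, where $\gamma>0$. It has order $p\ge0$ if there are $a,b>0$ with $at^p\le R(t)\le bt^p$ for all $t\ge\mu$.*

The expanding branch of an R-function in [11, 17] has order $0$. The following rough calculation guides the analysis. If $d_k>0$ and $\Delta_k$ is very small, then $r_k\approx d_k/(\|g_k\|\Delta_k)$, so the next radius is comparable to

$$(d_k/\|g_k\|)^p\,\Delta_k^{1-p}.$$

For $p=1$ this does not depend on $\Delta_k$, and the slack restores the lost scale in one step. For $p>1$, a smaller radius produces a larger next radius, which may be rejected again.

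### 2.2. The Filter and Negative Slack

The filter of [17] may accept a point above $C_k$. The slack is then negative, and the ratio tends to $-\infty$ as the radius shrinks.

**Example 2.2.** Let $f$ be a smooth convex function on $\mathbb R$ with $f(x)=|x|$ for $|x|\ge0.1$. Run Algorithm 2.3 of [17] from $x_0=0.1$ with the parameters in Section 4 of that paper.

Then $B_0=0.1$, $s_0=-1.5$ and $r_0=-1.3/1.3875$. The empty filter accepts $x_1=-1.4$, and

$$\Delta_1=1.5\,(0.1+0.89e^{r_0-0.25})<0.56,\qquad C_1=1.485/1.85<0.81.$$

Every later trial point lies in $[-1.96,-0.84]$. Its value exceeds $C_1$, and its gradient equals the one stored in the filter. Both tests therefore reject it, and the inner cycle never ends.

Thus Lemmas 3.2 and 3.5 of [17] fail when filter steps are allowed. We omit the filter, and our proofs use no result of [17].

### 2.3. The Algorithm

**Algorithm 2.3**

Step 0: **Initialization.** Choose $x_0$, $0<\Delta_0\le\Delta_{max}<\infty$, $\mu,\bar\theta\in(0,1)$, $\eta\in[0,1)$, $\epsilon\in(0,1/3]$ and an expansion function $R$. Set $C_0=f_0$, $Q_0=1$ and $k=m=0$.

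Step 1: **Termination.** If $\|g_k\|\le\epsilon$, set $N=k$ and stop.

Step 2: **Trial step.** Choose $B_k$, $h_k$ and $s_k$ with $\|s_k\|\le\Delta_k$. Compute $r_k$ by (2).

Step 3: **Success.** If $r_k\ge\mu$, set $x_{k+1}=x_k+s_k$ and

$$Q_{k+1}=\eta Q_k+1,\qquad C_{k+1}=\frac{\eta Q_kC_k+f_{k+1}}{Q_{k+1}},\qquad \Delta_{k+1}=\min\{R(r_k)\Delta_k,\Delta_{max}\}.$$

Step 4: **Rejection.** If $r_k<\mu$, increase $m$ by one, choose $\theta_m\in(0,\bar\theta]$ and set $\Delta_{k+1}=\theta_m\Delta_k$. Leave $x$, $Q$ and $C$ unchanged.

Step 5: Increase $k$ by one and go to Step 1.

**Remark 2.4.**

(1): The weight $\eta=0$ gives the monotone ratio.

(2): The factor $\theta_m$ may depend on the whole history. In particular, it may be a function of $r_k$ that tends to zero arbitrarily fast as $r_k\to-\infty$.

(3): Take the algorithm of [17] with its experimental parameters, remove the filter, and enforce the bound $\Delta_{max}$ from its Step 0. The result is the case $p=0$, $\theta_m=4^{-m}$. Our index $k$ also counts the trials of its inner cycle.

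## 3. Convergence Analysis

We make the following assumptions throughout.

**A1.** The gradient of $f$ is $L$-Lipschitz on $\mathbb R^n$, and $f_0-\inf f\le F$.

**A2.** There are $K>0$ and $\delta\in(0,1)$ with $\|B_k\|\le K$, $\|h_k\|\le K$ and $\|h_k\|\Delta_k\le\delta$.

**A3.** There is $\sigma\in(0,1]$ with $Pred_k\ge\sigma\|g_k\|\min\{\Delta_k,\|g_k\|/K\}$.

Under A2, A3 holds with $\sigma=1/4$ for the step $s=w/(1+h_k^Tw)$, where $w$ points along $-g_k$ and has length $\min\{\Delta_k/(1+\delta),\|g_k\|/K\}$.

Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, may depend on $L,F,K,\delta,\sigma,\mu,\eta,\bar\theta,R,\Delta_0$ and $\Delta_{max}$. They do not depend on $n$, $\epsilon$ or the particular run. We write $\Lambda=\log(1/\epsilon)\ge1$ and $G=\sqrt{2LF}$. An *iteration* is an index $k<N$, so that $\|g_k\|>\epsilon$.

**Lemma 3.1.** *We have $d_k\ge0$, $\|g_k\|\le G$ and $1\le Q_k\le1/(1-\eta)$. For successful $k$,*

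$$0<A_k\le F,\qquad d_{k+1}=\frac{\eta Q_k}{Q_{k+1}}A_k\in\Big[\frac\eta2A_k,\ \eta A_k\Big]. \tag{3}$$

*Moreover,*

$$\sum_{k\ \mathrm{successful}}A_k\le\frac F{1-\eta}. \tag{4}$$

**Proof.** The recursion for $Q_k$ gives its bounds and $Q_k\le Q_{k+1}\le2Q_k$. At a successful iteration, $A_k\ge\mu Pred_k>0$. Step 3 gives the formula for $d_{k+1}$ and the identity $C_k-C_{k+1}=A_k/Q_{k+1}$. Hence $\inf f\le f_k\le C_k\le f_0$ for all $k$, and (3) and (4) follow. Finally, $\|g_k\|^2\le2L(f_k-\inf f)\le G^2$. $\square$

Define

$$M=\frac L2+\frac{GK}{1-\delta}+\frac K{2(1-\delta)^2},\qquad \tau=\min\Big\{1,\ \Delta_0,\ \frac1K,\ \frac{\sigma(1-\mu)}M,\ \frac\gamma{2L(1+\gamma)}\Big\}.$$

Call an iteration *short* if $\Delta_k\le\tau\epsilon$, and *long* otherwise. Note that $\tau\epsilon<\Delta_0\le\Delta_{max}$.

**Lemma 3.2.** *Every short iteration is successful and satisfies*

$$\sigma\|g_k\|\Delta_k\le Pred_k\le2\|g_k\|\Delta_k,\qquad d_k\le A_k\le d_k+2\|g_k\|\Delta_k. \tag{5}$$

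**Proof.** Since $\Delta_k\le\|g_k\|/K$, A3 gives the lower bound on $Pred_k$. By A1 and A2,

$$|\varphi_k(s_k)-g_k^Ts_k|+|f(x_k+s_k)-f_k-g_k^Ts_k|\le M\Delta_k^2\le\sigma(1-\mu)\|g_k\|\Delta_k.$$

Thus $f_k-f(x_k+s_k)\ge\mu Pred_k$, and both this difference and $Pred_k$ are at most $2\|g_k\|\Delta_k$. Adding $d_k\ge0$ to the difference gives $A_k$. $\square$

For $m\ge0$, *phase $m$* consists of the iterations after the $m$-th rejection, up to and including the next rejection. Phase $0$ starts at $k=0$. A phase is *complete* if it ends with a rejection. It is *idle* if it consists of exactly one short iteration followed by a rejection.

Radii do not decrease within a phase, so its short iterations come first. We call them the *climb* of the phase. Phase $0$ has no climb. Rejected iterations are long, so for $m\ge1$ the first radius $\Delta^{(m)}$ of phase $m$ satisfies

$$\theta_m\tau\epsilon<\Delta^{(m)}\le\theta_m\Delta_{max}. \tag{6}$$

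Within a climb, each radius is at least $1+\gamma$ times the previous one. A climb starting at radius $\Delta$ therefore has at most

$$1+\frac{\log(\tau\epsilon/\Delta)}{\log(1+\gamma)} \tag{7}$$

iterations. Its steps have total length at most $\tau\epsilon(1+\gamma)/\gamma\le\epsilon/(2L)$. Hence the gradient norms within a climb differ by at most a factor of two.

**Lemma 3.3.** *If $R$ has order $p\ge1$ and iterations $k-1$ and $k$ are both short, then*

$$\|g_k\|\Delta_k\ge\tfrac14a\mu^{p-1}A_{k-1}. \tag{8}$$

*Furthermore, there is a constant $\alpha>0$ such that $A_k\ge\alpha\epsilon^2$ in each of the following cases.*

(1): *$k$ is long and successful.*

(2): *$k$ is the last successful iteration of a complete phase, and either $\eta=0$ or $R(t)=O(t)$.*

(3): *$k$ is the last successful iteration of a complete phase that is not idle, and $R$ has order $p\ge1$.*

**Proof.** If $k-1$ and $k$ are short, the cap is inactive. By (5),

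$$\Delta_k\ge a\mu^{p-1}r_{k-1}\Delta_{k-1}\ge\frac{a\mu^{p-1}A_{k-1}}{2\|g_{k-1}\|}.$$

Since $\|g_k\|\ge\|g_{k-1}\|/2$, this proves (8).

In case (1), A3 gives $A_k\ge\mu\sigma\tau\epsilon^2$. In the other cases we may therefore suppose that $k$ is short. We claim that $R(r_k)\le b'r_k$ for a constant $b'$.

This is clear if $R(t)=O(t)$. Otherwise it suffices to bound $r_k$ above by a constant, because $r_k\ge\mu$ and $R$ is non-decreasing. If $\eta=0$, then $d_k=0$ and (5) gives $r_k\le2/\sigma$. In case (3), iteration $k-1$ is also short. Then (3) and (8) give $d_k\le A_{k-1}=O(\|g_k\|\Delta_k)$, and (5) gives $r_k=O(1)$. This proves the claim.

Iteration $k+1$ is rejected, hence long. Therefore

$$A_k\ge\sigma\epsilon\,r_k\Delta_k\ge\sigma\epsilon\Delta_{k+1}/b'\ge\sigma\tau\epsilon^2/b'.\qquad\square$$

By (4), only $O(\epsilon^{-2})$ iterations fall under these three cases. In particular, every phase is finite.

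**Theorem 3.4.** *Suppose that A1–A3 hold and $\eta\in(0,1)$. Let the factors $\theta_m\in(0,\bar\theta]$ be arbitrary.*

(1): *If $R(t)=O(t)$, then $N<\infty$.*

(2): *If $R$ has order $1$ and $\Delta_*$ is the radius at the first successful iteration, then*

$$N=O\big(\epsilon^{-2}+\log^+(1/\Delta_*)\big),$$

*with a constant that does not depend on the factors $\theta_m$.*

**Proof.** (1) By Lemma 3.3, only finitely many phases contain a successful iteration. If $N=\infty$, all iterations from some point on are rejected. Then $\Delta_k\to0$, contrary to Lemma 3.2.

(2) Consider a climb that starts at iteration $k$ and is preceded by some successful iteration. The latest such iteration is the last successful one of a complete phase. By Lemma 3.3, (3) and (5),

$$A_k\ge d_k\ge\eta\alpha\epsilon^2/2.$$

For every later iteration $i$ of the climb, (8) gives

$$A_i\ge\mu\sigma\|g_i\|\Delta_i\ge\tfrac12\mu\sigma\|g_{k+1}\|\Delta_{k+1}\ge\tfrac18\mu\sigma aA_k.$$

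Thus every successful iteration has $A_i=\Omega(\epsilon^2)$, except possibly those in a climb that starts at the first success. By (4) and (7), the number $S$ of successful iterations is $O(\epsilon^{-2}+\log^+(1/\Delta_*))$.

To count rejections, put $v_k=\log^+(\Delta_k/(\tau\epsilon))$. At a successful iteration,

$$v_{k+1}-v_k\le\frac{bA_k}{\sigma\tau\epsilon^2}.$$

For long $k$, this follows from $\log R(r_k)\le br_k$ and $Pred_k\ge\sigma\tau\epsilon^2$. For short $k$, it follows from $v_{k+1}\le br_k\Delta_k/(\tau\epsilon)$ and (5). By (4), the total increase of $v_k$ is $O(\epsilon^{-2})$.

A rejection never increases $v_k$. It either lowers $v_k$ by at least $\log(1/\bar\theta)$ or is followed by a short, hence successful, iteration. Since $v_0=O(\Lambda)$, there are at most $S+O(\epsilon^{-2})$ rejections. $\square$

We now turn to the schedule

$$\theta_m=e^{-\ell_m},\qquad \ell_m=\lambda m^q,\qquad\lambda,q>0, \tag{9}$$

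with $R$ of order $p$. Constants may now also depend on $\lambda$ and $q$. For $p>1$ and $\eta>0$, put

$$\nu=\frac{1-1/p}{\log(1/\eta)}.$$

**Table 2. The six cases for the schedule (9)**

| Case | Parameters | Order of $N$ |
|---|---|---|
| (i) | $\eta=0$ or $p=0$ | $\epsilon^{-2(1+q)}$ |
| (ii) | $\eta>0$, $0<p<1$ | $\epsilon^{-2}\log(1/\epsilon)$ |
| (iii) | $\eta>0$, $p=1$ | $\epsilon^{-2}$ |
| (iv) | $\eta>0$, $p>1$, $q<1$ | $\epsilon^{-2/(1-q)}$ |
| (v) | $\eta>0$, $p>1$, $q=1$, $\nu\lambda<1$ | $\exp(\Theta(\epsilon^{-2}))$ |
| (vi) | $\eta>0$, $p>1$, and either $q>1$, or $q=1$ and $\nu\lambda\ge1$ | $\infty$ |

Table 1 is the case $q=1$, $\lambda=\log4$.

Let $\bar p=\max\{1,p\}$, and let $m_\epsilon$ be the least positive integer with

$$\sum_{m\ge m_\epsilon}\theta_m^{1/\bar p}\le\epsilon^3. \tag{10}$$

The tail of this series from index $m$ is $O(e^{-\ell_m/(2\bar p)})$, so $m_\epsilon=O(\Lambda^{1/q})$. For $m\ge m_\epsilon$ we have $\ell_m\ge3\Lambda$. We take $\epsilon$ small enough that, by (6), every phase $m\ge m_\epsilon$ starts with a short iteration.

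**Lemma 3.5.** *Let $\eta>0$ and $p>1$, and let $\epsilon$ be sufficiently small. If $m_0\ge m_\epsilon$ and the phases $m_0,\dots,m$ are all idle, then*

$$m-m_0\le\nu\ell_m+O(\Lambda).$$

**Proof.** For $m_0\le i\le m$, let $A^{(i)}$ be the value of $A_k$ at the short iteration of phase $i$. The following iteration is long, so (5) gives

$$b\Big(\frac{A^{(i)}}{\sigma\epsilon\Delta^{(i)}}\Big)^p\Delta^{(i)}>\tau\epsilon.$$

With the lower bound in (6), this yields

$$A^{(i)}\ge b^{-1/p}\sigma\tau\epsilon^2\theta_i^{1-1/p}. \tag{11}$$

Put $\xi_i=2G\Delta^{(i)}/A^{(i)}$. By (6) and (11), $\xi_i=O(\epsilon^{-2}\theta_i^{1/p})$. Hence (10) gives $\sum_i\xi_i\le1/2$ for small $\epsilon$.

By (3) and (5), $(1-\xi_i)A^{(i)}\le\eta A^{(i-1)}$ for $m_0<i\le m$. Since $\prod_i(1-\xi_i)\ge1/2$, we obtain $A^{(m)}\le2F\eta^{m-m_0}$. Compare this with (11) and take logarithms. $\square$

**Theorem 3.6.** *Suppose that A1–A3 and (9) hold and that $R$ has order $p$. For sufficiently small $\epsilon$, $N$ is at most a constant times the entry of Table 2 in cases (i)–(iv), and $N\le\exp(O(\epsilon^{-2}))$ in case (v).*

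**Proof.** Let $\bar m$ be the total number of rejections. There are $O(\epsilon^{-2})$ long successful iterations. By (6) and (7), the climb of phase $m\ge1$ has $O(\ell_m)$ iterations. The climbs with $m\le m_\epsilon$ thus contribute only $O(\Lambda^{1+1/q})$ iterations.

In cases (i)–(iii), Lemma 3.3(2) applies to every complete phase $m\ge m_\epsilon$, so $\bar m=O(\epsilon^{-2})$. Summing $O(\ell_m)$ over $m\le\bar m$ proves (i). Case (iii) follows from Theorem 3.4, because $\Delta_*\ge\theta_{m_\epsilon}\tau\epsilon$.

For (ii), fix a phase $m>m_\epsilon$ starting at iteration $k$, and put $u_j=\log(\tau\epsilon/\Delta_{k+j})$. Lemma 3.3, (3) and (5) give, throughout the climb,

$$A_{k+j}\ge(\eta/2)^{j+1}\alpha\epsilon^2,\qquad r_{k+j}\ge\frac{A_{k+j}}{2G\Delta_{k+j}}.$$

While the climb continues, it follows that $u_{j+1}\le(1-p)u_j+O(\Lambda+j)$. Since $u_0\le\ell_m$,

$$u_j\le(1-p)^j\ell_m+O(\Lambda+j).$$

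Now $\ell_m=O(\epsilon^{-2q})$, so after $O(\Lambda)$ iterations either the climb has ended or $u_j=O(\Lambda)$. In the second case it ends within $O(\Lambda)$ further iterations, by (7). This proves (ii).

In cases (iv) and (v), $m-\nu\ell_m\to\infty$, so Lemma 3.5 excludes an infinite run of idle phases. By Lemma 3.3(3), the number $J$ of non-idle phases with index at least $m_\epsilon$ is $O(\epsilon^{-2})$. Hence $N<\infty$.

We may assume $\bar m\ge m_\epsilon$. List these phases as $n_1<\dots<n_J=\bar m$, and put $n_0=m_\epsilon-1$. Lemma 3.5 gives

$$n_j-n_{j-1}\le\nu\ell_{n_j}+O(\Lambda).$$

In case (iv), summation gives $\bar m\le m_\epsilon+O(J\bar m^q)$, so $\bar m=O(\epsilon^{-2/(1-q)})$. In case (v), we have $(1-\nu\lambda)n_j\le n_{j-1}+O(\Lambda)$, so $\bar m\le\exp(O(\epsilon^{-2}))$. An idle phase has two iterations, so $N=O(\bar m+\epsilon^{-2}\bar m^q)$. This gives both bounds. $\square$

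## 4. Worst-Case Results

We first show that neither growth condition in Theorem 3.4 can be dropped.

**Theorem 4.1.** *Let $\eta\in(0,1)$. There is a smooth convex problem in one variable, with linear models, that satisfies A1–A3, has $\Delta_*=\Delta_0$, and has the following properties.*

(1): *If $\limsup_{t\to\infty}R(t)/t=\infty$, then $N=\infty$ for some choice of the factors $\theta_m$.*

(2): *If $R(t)/t\to0$, then $N\to\infty$ as $\theta_1\to0$, with $\epsilon$ fixed.*

**Proof.** Take a smooth convex $f$ with $f(x)=|x|$ for $|x|\ge\Delta_0/8$. Let $B_k=h_k=0$, $s_k=-\Delta_k\,\mathrm{sign}(g_k)$ and $x_0=5\Delta_0/4$. Then $r_0=1$, $x_1=\Delta_0/4$, $d_1>0$ and $C_1<3\Delta_0/4$.

While $x_k\in[\Delta_0/8,\Delta_0/4]$, we have $g_k=1>\epsilon$ and $d_k>0$. A radius $\Delta_k\ge\Delta_0$ gives a trial value of at least $3\Delta_0/4>C_k$, so it is rejected. In particular, iteration $1$ is rejected. A radius $\Delta_k\le x_k-\Delta_0/8$ is accepted, with $r_k=1+d_k/\Delta_k$.

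(1) Let $d$ be the slack at the $m$-th rejection. Choose $t\ge1$ such that

$$d/t\le\min\{\bar\theta\Delta_0,\ 2^{-m}\Delta_0/8\},\qquad R(t)/t\ge\Delta_{max}/d,$$

and choose $\theta_m$ so that the new radius is $d/t$. This step is accepted. The next radius is $\Delta_{max}$, and it is rejected. The accepted steps after $x_1$ have total length at most $\Delta_0/8$, so the pattern continues forever.

(2) As $\theta_1\to0$, we have $\Delta_2\to0$, while $x_2=x_1$ and $d_2=d_1$. Suppose that, for a fixed $k\ge2$, we have $\Delta_k\to0$, $x_k\to x_1$, and $d_k$ tends to a positive limit. Then $r_k\to\infty$, and

$$\Delta_{k+1}\le\frac{R(r_k)}{r_k}(\Delta_k+d_k)\to0.$$

By (3), the other two properties also hold at $k+1$. Induction shows that $N$ eventually exceeds every fixed $k$. $\square$

The lower bounds in Table 2 need one more assumption.

**A4.** $s_k\in\mathrm{span}\{g_0,\dots,g_k\}$.

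This holds for Cauchy steps. It also holds for exact and dogleg steps when $h_k$ lies in this span and $B_k$ is a positive definite BFGS matrix started from a multiple of the identity.

For $y\in\mathbb R^T$, let $\mathrm{prog}(y)$ be the largest $i$ with $|y_i|>1/2$, or $0$ if there is none. We quote the following result from [2], with the constants of [1, Lemma 2].

**Lemma 4.2.** *For every $T\ge1$ there is a smooth $W:\mathbb R^T\to\mathbb R$ such that:*

(1): *$W(0)-\inf W\le12T$, and $\nabla W$ is $152$-Lipschitz;*

(2): *only the first $\mathrm{prog}(y)+1$ coordinates of $\nabla W(y)$ can be nonzero;*

(3): *$\|\nabla W(y)\|>1$ whenever $\mathrm{prog}(y)<T$.*

We use the problem

$$f(x)=\epsilon\rho\,W(x/\rho),\qquad x_0=0,\qquad\rho=\frac{152\,\epsilon}L,\qquad T=\Big\lfloor\frac{FL}{1824\,\epsilon^2}\Big\rfloor, \tag{12}$$

which satisfies A1. Call a successful iteration *wide* if $\Delta_k\ge\epsilon/K$. By A3 and (4), the number of wide iterations is at most

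$$Z=\frac{FK}{(1-\eta)\mu\sigma\epsilon^2}.$$

**Lemma 4.3.** *There is $L_0$, depending only on $K,\sigma,\mu,\eta$ and $\gamma$, with the following property. Let $L\ge L_0$ and let $\epsilon$ be sufficiently small. If a run on (12) satisfies A2–A4 and (9) and terminates, then it has at least $4Z$ non-idle phases with index at least $m_\epsilon$.*

**Proof.** Put $\pi_k=\max_{j\le k}\mathrm{prog}(x_j/\rho)$. By A4 and Lemma 4.2, $x_{k+1}$ is supported on the first $\pi_k+1$ coordinates. Thus $\pi_{k+1}\le\pi_k+1$, and termination requires $\pi_N=T$.

Let $k_i$ be the first index with $\pi_{k_i}=i$. The $i$-th coordinate of $x_{k_{i-1}}$ is zero, and that of $x_{k_i}$ exceeds $\rho/2$ in absolute value. The accepted steps between these two iterates therefore have total length more than $\rho/2$. Summing over $i=1,\dots,T$ gives

$$\sum_{k\ \mathrm{successful}}\min\{1,2\Delta_k/\rho\}\ge T. \tag{13}$$

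Wide iterations contribute at most $Z$ to this sum. Take $\epsilon<K\Delta_{max}$. Within one phase, the radii of the other successful iterations increase by factors of at least $1+\gamma$. Splitting them at $\rho/2$, we see that they contribute at most

$$\omega=\frac{1+\gamma}\gamma+1+\frac{\log^+(L/(76K))}{\log(1+\gamma)}.$$

By (6) and (10), the idle phases with $m\ge m_\epsilon$ together contribute at most $2\Delta_{max}\epsilon^3/\rho$, which is at most $1$ for small $\epsilon$. If $J$ is the number of phases in the statement, then (13) gives

$$T\le Z+1+(m_\epsilon+J)\omega.$$

For small $\epsilon$ we have $T/Z\ge(1-\eta)\mu\sigma L/(3648K)$, whereas $\omega$ grows only logarithmically in $L$. Choose $L_0$ so that this lower bound is at least $6\omega$ for all $L\ge L_0$. Then $J\ge5Z-m_\epsilon-1\ge4Z$ for small $\epsilon$. $\square$

**Theorem 4.4.** *Let $R$ have order $p$, let (9) hold, and let $L\ge L_0$ and $F>0$. For sufficiently small $\epsilon$, every run on (12) that satisfies A2–A4 has the following cost.*

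(1): *In cases (i)–(iv), $N$ is at least a positive constant times the entry of Table 2.*

(2): *In case (v), $N\ge\exp(\Omega(\epsilon^{-2}))$.*

(3): *In case (vi), $N=\infty$, and the iterates converge to a point whose gradient norm is at least $\epsilon$.*

**Proof.** Suppose that $N<\infty$. Let $n_1<\dots<n_J$ be the phases counted in Lemma 4.3, so that $J\ge4Z$. Note that $n_j\ge j$, $N\ge n_J$ and $Z=\Theta(\epsilon^{-2})$. This already proves (iii).

*Cases (i) and (ii).* The phases $m$ with $Z\le m\le3Z$ are complete. Let one of them start at iteration $k$, and put $u_j=\log(\tau\epsilon/\Delta_{k+j})$. Its climb lasts until $u_j<0$. By (6),

$$u_0\ge\ell_m-O(\Lambda)=\Omega(\epsilon^{-2q}).$$

In case (i), the expansion factors in a climb are bounded, by $b$ if $p=0$ and by $R(2/\sigma)$ if $\eta=0$. The climb therefore has $\Omega(\epsilon^{-2q})$ iterations.

In case (ii), the bound $r_{k+j}\le F/(\sigma\epsilon\Delta_{k+j})$ gives $u_{j+1}\ge(1-p)u_j-O(\Lambda)$ during the climb. Hence $u_j\ge(1-p)^ju_0-O(\Lambda)$, and the climb has $\Omega(\Lambda)$ iterations.

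Summing over these $\Omega(\epsilon^{-2})$ phases proves both cases.

*Cases (iv)–(vi).* Call $j$ *regular* if $Z+1\le j\le J-1$ and phase $n_j$ contains no wide iteration. There are at least $J-2Z-2\ge Z$ regular indices. Fix one, and let $k$ be the first iteration of phase $n_j$.

By Lemma 3.3(3), the last successful iteration $i$ of phase $n_{j-1}$ has $A_i\ge\alpha\epsilon^2$. Between $i$ and $k$ there are exactly $n_j-n_{j-1}-1$ successful iterations, all short. Apply (3) and (5) repeatedly. The quotients of consecutive values of $Q$ telescope, and we obtain

$$d_k\ge(1-\eta)\,\eta^{\,n_j-n_{j-1}}\alpha\epsilon^2. \tag{14}$$

Phase $n_j$ is complete, starts with a short iteration, and is not idle. So iteration $k+1$ is successful. It is not wide, so $\Delta_{k+1}<\epsilon/K<\Delta_{max}$. Hence

$$a\Big(\frac{d_k}{2G\Delta_k}\Big)^p\Delta_k\le R(r_k)\Delta_k<\Delta_{max}.$$

By (6), it follows that $d_k=O(\theta_{n_j}^{1-1/p})$. Comparison with (14) gives

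$$n_j-n_{j-1}\ge\nu\lambda n_j^q-O(\Lambda). \tag{15}$$

Since $n_j>n_{j-1}\ge Z$, the right side is at least $\nu\lambda n_j^q/2$ for small $\epsilon$.

In case (iv), concavity gives

$$n_j^{1-q}-n_{j-1}^{1-q}\ge(1-q)n_j^{-q}(n_j-n_{j-1})\ge(1-q)\nu\lambda/2.$$

Summing over the regular indices gives $n_J^{1-q}=\Omega(\epsilon^{-2})$, as required.

In case (v), $n_j\ge(1+\nu\lambda/2)n_{j-1}$ for every regular $j$. Thus $N\ge(1+\nu\lambda/2)^Z$.

In case (vi), $\nu\lambda n_j^q\ge n_j$ for small $\epsilon$. Then (15) gives $n_{j-1}=O(\Lambda)$, which contradicts $n_{j-1}\ge Z$. Hence $N=\infty$. By Lemma 3.3, all phases are finite and all but finitely many are idle. By (6) and (10), the accepted steps have finite total length. The iterates therefore converge, and $\|g_k\|>\epsilon$ for all $k$. $\square$

## 5. Conclusions

With the Zhang–Hager ratio, the slack $C_k-f_k$ retains the scale that a severe contraction removes from the radius. Under A1–A3, a linearly growing R-function recovers this scale in one step. It gives the optimal order $\epsilon^{-2}$ for arbitrary contractions, apart from the cost of the first climb. For the schedules (9), every other power loses this order in the worst case, and so does the monotone ratio.

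The lower bounds of Theorem 4.4 require a dimension that grows as $\epsilon$ decreases and a Lipschitz constant that is large relative to $K$. They therefore do not cover exact Hessian models. We have also not treated the weight $\eta=1$, or a filter safeguarded against Example 2.2.
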